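# PRICING THE WARM-UP: ROUNDS AND CONFIDENCE FOR SCALE CALIBRATION AND QUANTILES UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study of adaptive clipping under client-level local differential privacy (LDP) calibrates its radius with three private releases before training, and leaves their number to empirical validation. We determine what $K$ rounds of releases can achieve. The study's target is a quantile of a randomly rescaled update statistic, so the question is the round complexity of locally private quantile estimation. Consider i.i.d. values from an arbitrary law on $B$ ordered points, rank error $\alpha$, a quantile level in $[3\alpha,1-3\alpha]$, failure probability $\beta\le1/8$, and a concentrated-DP budget $\rho\le1/2$ summed over rounds. For every fixed $K$, the optimal number of clients is

$$\Theta_K\!\left(\frac{\log B+(\log B)^{2/(2K-1)}\log(1/\beta)}{\rho\,\alpha^2}\right).$$

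The upper bound uses one pure-LDP bit per client. The lower bound has an absolute constant and lets every client speak in every round. At constant confidence, two rounds therefore reach the optimal cohort size, previously obtained by a binary search with at least logarithmically many rounds. At failure probability $1/B$, the same cohort size requires $\Omega(\log\log B)$ rounds.

## 1 INTRODUCTION

In federated learning under client-level LDP, each client clips its update and adds noise proportional to the clipping radius. Choosing that radius requires some knowledge of the update scale, which must itself be obtained privately. *Escaping Silent Failure* (Anonymous, 2027; ESF below) does this with a noisy capped norm, released during training and optionally in $K$ warm-up rounds beforehand. In its experiments, freezing the radius after three warm-up rounds loses less than one accuracy point. This makes the limits of the warm-up worth knowing.

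The closest theory concerns locally private quantiles on $B$ points. In one round, hierarchical histograms suffice with $O(\log^3B/(\varepsilon^2\alpha^2))$ clients (Cormode et al., 2019; Edmonds et al., 2020). Aamand et al. (2025) obtain the optimal $O(\log B/(\varepsilon^2\alpha^2))$ for small $\varepsilon$, with high probability, through noisy binary search (Karp & Kleinberg, 2007; Gretta & Price, 2024). They also give a one-round lower bound of order $\log^2B/(\varepsilon^2\alpha^2)$, up to powers of $\log(1/\alpha)$ and in a restricted parameter range. Three problems remain.

**Problem 1: the warm-up depends on a good prior.** A capped norm says little when the cap is far from the data. *Evidence:* ESF recommends a floor within about a factor of ten of the smallest expected moment. Without a floor, its tracker takes 644–738 updates to repair a hundredfold underestimate of the radius.

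**Problem 2: binary search is long for a warm-up.** Asking one threshold at a time takes $\Omega(\log B)$ rounds. To our knowledge, it was not known whether a constant number of rounds attains the same cohort size.

**Problem 3: reliability has no known price.** A frozen radius carries a calibration error through the entire run. *Evidence:* ESF observes two failures in ten runs at $K=1$ and none at $K=3$, and notes that the latter only bounds the failure rate by 26%.

One formula addresses all three. Our contributions, under Assumption 1 below, are:

1. **A lower bound for every number of rounds.** The cohort size in the abstract is necessary for all protocols with summed Rényi accounting, including those that reuse clients and allocate budget adaptively (Theorem 1).
2. **A matching protocol for every fixed $K$.** It needs one bit per client (Theorem 2). The case $K=1$ closes the gap between the earlier one-round bounds.
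3. **The value of interaction.** At constant confidence, rounds after the second save at most a constant factor. At failure probability $1/B$, each additional round improves the exponent of $\log B$ (Corollary 1).
4. **The cost of calibrating ESF's target.** Over a prior box of $M$ octaves, for large $M$ and fixed accuracy and confidence, two rounds need $\Theta(\rho^{-1}\log M)$ clients (Corollary 2). A fixed number of ESF's own releases needs exponentially many clients in $M$ (Proposition 2).

## 2 SETTING: A WARM-UP UNDER CLIENT-LEVEL LDP

**Protocol.** Clients $1,\dots,m$ hold i.i.d. values $X_k\sim P$. Let $\mathcal F_t$ contain the public coins and all messages sent before round $t$. In round $t\le K$, client $k$ sends $Y_{k,t}\sim Q_{k,t}(\cdot\mid X_k)$. The kernels are determined by $\mathcal F_t$, and clients randomize independently. After round $K$ the server outputs a function of the transcript.

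**Threat model and privacy semantics.** Every message is visible to the adversary. A protocol has *budget* $\rho$ if there are $\mathcal F_t$-measurable numbers $\rho_{k,t}\ge0$ with

$$D_\lambda\big(Q_{k,t}(\cdot\mid x)\,\|\,Q_{k,t}(\cdot\mid x')\big)\le\lambda\rho_{k,t}\quad\text{for all }x,x'\text{ and }\lambda>1,\qquad \sum_t\rho_{k,t}\le\rho. \tag{1}$$

Here $D_\lambda$ is Rényi divergence (Mironov, 2017). A silent client has $\rho_{k,t}=0$. An $\varepsilon$-LDP message satisfies (1) with $\rho_{k,t}=\varepsilon^2/2$ (Bun & Steinke, 2016). ESF's warm-up, with noise multiplier $\kappa_C$, has $\rho=K/(2\kappa_C^2)$.

**The calibration target.** Let $G=\|\Delta\|^p>0$ be a client's update statistic at the initial model. For a parameter $\gamma>1$, ESF tracks the positive solution of $A^\star=\mathbb E\min\{G,\gamma^pA^\star\}$ and computes its radius from it. Put

$$u=\gamma^{-p},\qquad r(S)=\mathbb E\min\{G/S,1\}.$$

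The corresponding cap $S^\star=\gamma^pA^\star$ solves $r(S^\star)=u$.

**Definition 1 (Calibration).** *The server knows only that $S^\star\in[S_{\min},2^MS_{\min}]$. A cap $S$ is $\alpha$-calibrated if $r(S/2)\ge u-\alpha$ and $r(2S)\le u+\alpha$.*

Equivalently, $S$ is within a factor of two of a cap that solves the equation up to $\alpha$.

**Proposition 1 (The target is a quantile).** *If $U$ is uniform on $(0,1)$ and independent of $G$, then $r(S)=\Pr(G/U\ge S)$. Hence $S^\star$ is the $(1-u)$-quantile of $G/U$.*

*Proof.* $\Pr(U\le G/S\mid G)=\min\{G/S,1\}$. □

**Definition 2 (Quantile problem).** *Let $B=2^L$ and $[B]=\{0,\dots,B-1\}$. A point $x\in[B]$ is $\alpha$-accurate at level $q$ if*
$$P(X<x)\le q+\alpha\quad\text{and}\quad P(X\le x)\ge q-\alpha.$$
*Let $m_K^\star$ be the least $m$ for which some $K$-round protocol with budget $\rho$ returns such a point with probability at least $1-\beta$, for every law $P$ on $[B]$.*

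**Assumption 1 (Parameter range).** *$L\ge2$, $\ 0<\alpha\le\min\{q,1-q\}/3$, $\ 0<\beta\le1/8$ and $\ 0<\rho\le1/2$.*

A *node of depth $j$* is an interval of $[B]$ obtained by fixing the first $j$ bits. Logarithms without a subscript are natural.

## 3 WHY SHORT WARM-UPS FAIL

### 3.1 A broadcast cap covers few octaves

**Proposition 2 (Reach of the capped statistic).** *Suppose that in each of $K$ rounds the server adaptively chooses one cap $S_t$, and every client sends $\min\{G,S_t\}+\mathcal N(0,\kappa_C^2S_t^2)$. Let $\alpha\le\min\{u,1-u\}/3$ and $M\ge7\cdot4^K$. If the output is $\alpha$-calibrated with probability at least $1/2$ for every point mass consistent with the box, then $m\ge\kappa_C^2\,2^{M/4^K}$.*

This holds for every rule for updating the cap. Improving on it requires different messages.

### 3.2 Every protocol pays for confidence

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that, under Assumption 1 and for all $K\ge1$,*
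$$m_K^\star\ \ge\ c\,\frac{L+L^{2/(2K-1)}\log(1/\beta)}{\rho\alpha^2}.$$

**Planted laws.** Put $\tau=3\alpha\le1/2$. Let $P_0$ be the law on $\{0,B-1\}$ with $(1-\tau)P_0(0)=q-\tau/2$. For any law $R$ on $[B]$, let $P_R=(1-\tau)P_0+\tau R$. Since $\tau/2>\alpha$,

$$\text{every $\alpha$-accurate point for $P_R$ lies in }[\min\operatorname{supp}R,\ \max\operatorname{supp}R]. \tag{2}$$

**Hybrid runs.** The likelihood of a transcript factors over clients. Under $P_R$, the round-$t$ messages are therefore independent given $\mathcal F_t$. Call their conditional laws $\mu_{k,t}[R]$. The *hybrid run* of a fixed sequence $(R_1,\dots,R_K)$ draws the round-$t$ messages independently from $\mu_{k,t}[R_t]$. A constant sequence gives a real run. For a map $\Psi$ on $[B]$, write $R\Psi=\sum_xR(x)\Psi(x)$.

**Lemma 1 (Each round is a Hilbert-space embedding).** *For a protocol with budget $\rho\le1/2$, there are Hilbert-space-valued maps $\Psi_{k,t}$ on $[B]$, determined by $\mathcal F_t$, such that:*

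*(i) $\mathrm{KL}(\mu_{k,t}[R']\,\|\,\mu_{k,t}[R])\le8\tau^2\|R\Psi_{k,t}-R'\Psi_{k,t}\|^2$ for all $R,R'$;*

*(ii) in every hybrid run, $\mathbb E\sum_t\|\Psi_{k,t}(x)\|^2\le161\rho$ for all $k$ and all fixed $x$.*

**Remark (where the exponent comes from).** Hide the planted law at a random depth, and divide the possible depths into $h$ blocks. By martingale orthogonality, a round devotes on average only a $1/h$ share of its information to the relevant block. Repeating this for $K-1$ rounds leaves $b\approx L/h^{K-1}$ depths unresolved. In the last round, place the mass at log-uniform distances to one side of a random pivot. The two sides differ by a discrete Hilbert transform, and the information share is only $O(1/b^2)$. Setting $h=b^2$ gives $h\approx L^{2/(2K-1)}$.

**Which published protocols fall in scope.** Theorem 1 covers the accounting of ESF's warm-up, and all protocols in which each client sends one $\varepsilon$-LDP message with $\varepsilon\le1$. It also covers $K$-round protocols that are $\varepsilon$-LDP only as a whole, provided $2K\varepsilon^2\le1/2$. Their cumulative likelihood ratios lie in $[e^{-\varepsilon},e^\varepsilon]$, so each conditional kernel is $2\varepsilon$-LDP and (1) holds with $\rho=2K\varepsilon^2$.

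## 4 THREE DESIGN RULES FOR A SHORT WARM-UP

Throughout, $\varepsilon=\sqrt{2\rho}\le1$ and $\theta=\tanh(\varepsilon/2)\ge\varepsilon/3$.

### 4.1 Rule 1: ask about a whole partition at once

Fix a partition of the domain and a group of $n$ fresh clients. Client $k$ has public uniform signs $s_k(v)$, pairwise independent over cells $v$ and independent across clients. It sends the sign $y_k$ of its own cell, flipped with probability $(1-\theta)/2$. This is a standard frequency oracle (Bassily & Smith, 2015).

**Lemma 2 (Hashed bits).** *The bit is $\varepsilon$-LDP. For each fixed cell $v$, the estimate $\hat P(v)=(n\theta)^{-1}\sum_ky_ks_k(v)$ satisfies $\mathbb Ee^{\lambda(\hat P(v)-P(v))}\le e^{\lambda^2/(2n\theta^2)}$ for all real $\lambda$.*

*Proof.* Privacy follows from $(1+\theta)/(1-\theta)=e^\varepsilon$. The terms $y_ks_k(v)$ are independent signs with mean $\theta P(v)$, so Hoeffding's lemma applies. □

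### 4.2 Rule 2: stop the search at a near tie

Hashed bits at all $L$ depths let the server run a binary search offline. If it stops whenever a comparison is close, it needs accuracy along only one deterministic path. This saves the union bound over $B$ thresholds.

**Lemma 3 (Final round).** *For $L\ge1$ and $q,\alpha,\beta\in(0,1)$, one round with $L\lceil32L\log(4/\beta)/(\theta\alpha)^2\rceil$ hashed bits returns an $\alpha$-accurate point with probability at least $1-\beta$.*

### 4.3 Rule 3: spend early rounds on shrinking the domain

Computing a rank accumulates noise over many depths. Deciding whether a node is heavy uses one depth. An early round should therefore find only where the domain needs fine resolution.

**Lemma 4 (Compression round).** *Let $L,h\ge1$ be integers, $q,\eta\in(0,1)$, $\beta\le1/8$, and*
$$L'=\min\{L,\ \lceil L/h\rceil+\lceil2\log_2L\rceil+4\}.$$
*One round with $O\big((L+h\log(L/\beta))/(\rho\eta^2)\big)$ hashed bits partitions $[2^L]$ into $2^{L'}$ intervals and assigns each a representative in $[2^L]$. With probability at least $1-\beta$, the following holds for all $\alpha'\ge0$. If an interval's index is $\alpha'$-accurate at level $q$ for the induced law on indices, then its representative is $(\alpha'+\eta)$-accurate for $P$.*

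## 5 THE ALGORITHM AND ITS PRIVACY ACCOUNTING

**Algorithm 1** Compress, then search

**Require:** $K,L,q,\alpha,\beta,\rho$

1. Set $h=\lceil L^{2/(2K-1)}\rceil$ and $\eta=\alpha/K$.
2. In each round $t=1,\dots,K-1$, run Lemma 4 on fresh clients with parameters $h,\eta,\beta/K$. Publish the partition. Each remaining client replaces its value by the index of its interval.
3. In round $K$, run Lemma 3 on fresh clients with accuracy $\eta$ and failure probability $\beta/K$.
4. Map the answer back through the $K-1$ lists of representatives.

**Theorem 2 (End-to-end guarantee).** *Under Assumption 1, Algorithm 1 collects one $\sqrt{2\rho}$-LDP bit per client and has budget $\rho$. It returns an $\alpha$-accurate point with probability at least $1-\beta$, using*
$$m\le CK^3\,\frac{L+\big(L^{2/(2K-1)}+\log^2L\big)\log(K/\beta)}{\rho\alpha^2} \tag{3}$$
*clients, where $C$ is absolute. With Theorem 1, for every fixed $K$,*
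$$m_K^\star=\Theta_K\!\left(\frac{L+L^{2/(2K-1)}\log(1/\beta)}{\rho\alpha^2}\right). \tag{4}$$

## 6 CONSEQUENCES

Table 1: Order of the optimal cohort size, in units of $1/(\rho\alpha^2)$, with $L=\log_2B$.

| Rounds | General $\beta$ | Constant $\beta$ | $\beta=1/B$ |
|---|---|---|---|
| 1 | $L^2\log(1/\beta)$ | $L^2$ | $L^3$ |
| 2 | $L+L^{2/3}\log(1/\beta)$ | $L$ | $L^{5/3}$ |
| 3 | $L+L^{2/5}\log(1/\beta)$ | $L$ | $L^{7/5}$ |

**Corollary 1 (What an extra round buys).** *Under Assumption 1, as $L\to\infty$:*

*(i) For fixed $K\ge2$, $O(L/(\rho\alpha^2))$ clients suffice if and only if $\log(1/\beta)=O(L^{(2K-3)/(2K-1)})$. No number of rounds allows $o(L/(\rho\alpha^2))$ clients.*

*(ii) At $\beta=1/B$, using $O(L/(\rho\alpha^2))$ clients requires $K=\Omega(\log L)$. Conversely, $K=\lceil\log_2L\rceil$ rounds reach this size up to a factor polynomial in $\log L$.*

*Proof.* Part (i) follows from (4) and Theorem 1. For (ii), Theorem 1 forces $L^{2/(2K-1)}=O(1)$, because its constant does not depend on $K$. The converse is (3) with $L^{2/(2K-1)}\le4$. □

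**Corollary 2 (The price of calibration).** *Let $\alpha\le\min\{u,1-u\}/6$, $\beta\le1/8$, $\rho\le1/2$ and $M\ge4\log_2^2(4/\alpha)$. For fixed $K$, the least cohort that finds an $\alpha$-calibrated cap with probability $1-\beta$, for every law of $G$ consistent with the box, has the order in (4) with $L=\log_2M$.*

**Limitations.** The constants are not optimized, and we report no experiments. ESF's experimental box spans about 22 octaves of cap, which is too few for Proposition 2 or Corollary 2 to imply a practical gain there. The separations matter for large domains, such as finely discretized values. We assume i.i.d. clients and do not treat large budgets or arbitrary $(\varepsilon,\delta)$ mechanisms. For growing $K$, the upper and lower bounds differ by the factors visible in (3).

## 7 DEPLOYMENT GUIDANCE AND CONCLUSION

In the worst case over update laws, the length of a warm-up should be set by the failure probability one can tolerate. At constant confidence, the second round saves a factor of $\log B$ in clients and later rounds save only constants. Later rounds do buy reliability. With a cohort of the optimal order, the attainable value of $\log(1/\beta)$ grows as $L^{1/3},L^{3/5},L^{5/7},\dots$ for $K=2,3,4,\dots$.

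## A PROOFS

### A.1 Proof of Proposition 2

Put $s=\kappa_C/\sqrt m$ and $\Gamma=\max\{9,1/s\}$. Consider point masses at $g_j=uS_{\min}\Gamma^j$, for integers $0\le j\le M/\log_2\Gamma$. Each has $S^\star=g_j/u$ inside the box. A calibrated cap for $g_j$ lies in $[g_j/(2(u+\alpha)),\,2g_j/(u-\alpha)]$. The endpoints have ratio at most $8<\Gamma$, so these intervals are disjoint.

Given a round's mean, the law of its messages does not depend on $j$. We may therefore give the server only its own coins and the normalized means, whose laws are $\mathcal N(\min\{g_j/S_t,1\},s^2)$.

For any cap, the centers lie in $[0,1/\Gamma]$, at $1$, or at one further point. The pointwise maximum of these densities thus integrates to at most $3+1/(\Gamma s\sqrt{2\pi})\le4$. Integrating from the last round backwards, the maximum of the transcript densities integrates to at most $4^K$.

The success events are disjoint, so their probabilities sum to at most $4^K$. Hence $M/\log_2\Gamma\le2\cdot4^K$, that is, $\Gamma^2\ge2^{M/4^K}\ge128$. This rules out $\Gamma=9$, so $\Gamma^2=m/\kappa_C^2$. □

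### A.2 Proof of Lemma 1

Fix a client and drop its index. By (1), the laws $Q_t(\cdot\mid x)$ are mutually absolutely continuous. Let $w_t(x)$ be the likelihood of the client's first $t$ messages at value $x$, normalized so that $P_0w_t=1$. In particular $w_0\equiv1$. With $w=w_{t-1}$, Bayes' rule gives

$$\mu_t[R]=\frac1{Z_R}\sum_xP_R(x)\,w(x)\,Q_t(\cdot\mid x),\qquad Z_R=1-\tau+\tau Rw\ge1-\tau.$$

Let $\mu_0=\mu_t[P_0]$ and $f_x=dQ_t(\cdot\mid x)/d\mu_0$. The law $\mu_0$ is a mixture of the $Q_t(\cdot\mid x')$. Convexity of $y\mapsto y^{1-\lambda}$ and (1) therefore give $\int f_x^\lambda\,d\mu_0\le e^{\lambda(\lambda-1)\rho_t}$. With norms taken under $\mu_0$,

$$\|f_x-1\|_2^2\le\chi:=e^{2\rho_t}-1\le4\rho_t,\qquad\|f_x\|_3^3\le e^{6\rho_t}. \tag{5}$$

Both bounds extend to mixtures of the $f_x$. Define

$$\psi(x)=w(x)(f_x-1),\qquad\Psi_t(x)=\big(\psi(x),\sqrt\chi\,w(x)\big)\in L^2(\mu_0)\oplus\mathbb R.$$

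*Part (i).* The density of $\mu_t[R]$ with respect to $\mu_0$ is $g_R=1+\tau R\psi/Z_R$. It is a mixture of the $f_x$, and $g_R\ge(1-\tau)/Z_R$. Subtraction gives

$$g_R-g_{R'}=\frac{\tau}{Z_R}\Big[(R-R')\psi-(g_{R'}-1)\,(R-R')w\Big].$$

By (5), the bracket has squared norm at most $2\|(R-R')\Psi_t\|^2$. Bounding KL by the chi-square divergence,

$$\mathrm{KL}(\mu_t[R']\,\|\,\mu_t[R])\le\frac{Z_R}{1-\tau}\|g_R-g_{R'}\|_2^2\le\frac{2\tau^2}{(1-\tau)^2}\|(R-R')\Psi_t\|^2.$$

Since $\tau\le1/2$, this proves (i).

*Part (ii).* By (5), $\|\Psi_t(x)\|^2\le8\rho_tw_{t-1}(x)^2$. The normalization gives $w_t(x)=w_{t-1}(x)f_x(Y_t)$. In a hybrid run $Y_t$ has density $g_{R_t}$, so Hölder's inequality yields

$$\mathbb E[f_x(Y_t)^2\mid\mathcal F_t]\le\|f_x\|_3^2\,\|g_{R_t}\|_3\le e^{6\rho_t}.$$

Put $\sigma_t=\sum_{s\le t}\rho_s$, which is $\mathcal F_t$-measurable, and $V_t=w_t(x)^2e^{-6\sigma_t}$. Then $V_0=1$ and $\mathbb E[V_t\mid\mathcal F_t]\le V_{t-1}$. As $\rho-\sigma_t\ge0$,

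$$\mathbb E[(\rho-\sigma_t)V_t]\le\mathbb E[(\rho-\sigma_{t-1})V_{t-1}]-\mathbb E[\rho_tV_{t-1}].$$

Telescoping gives $\sum_t\mathbb E[\rho_tV_{t-1}]\le\rho$. Therefore $\mathbb E\sum_t\|\Psi_t(x)\|^2\le8e^{6\rho}\rho\le161\rho$. □

### A.3 Proof of Theorem 1

We prove the two terms separately. Their maximum is at least half their sum.

**Step 1: the term $L$.** By (2), the only accurate answer for $R=\delta_z$ is $z$. Apply the chain rule and Lemma 1, using $\|\Psi(z)-P_0\Psi\|^2\le2\|\Psi(z)\|^2+2P_0\|\Psi\|^2$. The KL divergence of the real run for $\delta_z$ from the real run for $P_0$ is then at most $8\tau^2\cdot644\,m\rho$. Fano's inequality over the $B$ choices of $z$ gives

$$8\tau^2\cdot644\,m\rho\ \ge\ (1-\beta)\log B-\log2\ \ge\ \tfrac38L\log2.$$

**Step 2: a random pair of hard laws.** Put
$$y=(L/2)^{1/(2K-1)}\ge1,\qquad h=\lfloor y^2\rfloor,\qquad b=\lfloor2y\rfloor\ge2.$$
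Then $h^{K-1}b\le L$. Let $N=2^{b-2}$ and $H=\sum_{r=1}^N1/r\ge b/2$. Draw the following independently, and call the collection $\omega$.

- A uniform point $z\in[B]$.
- Nested windows of depths. Start with $[s_0,e_0]=[0,h^{K-1}b]$. For $1\le t<K$, cut $[s_{t-1},e_{t-1}]$ into $h$ equal consecutive parts and choose $[s_t,e_t]$ uniformly among them.
- A uniform pivot $i\in\{N,\dots,3N-1\}$.

Let $\pi_j$ be the uniform law on the depth-$j$ node containing $z$. The depth-$s_{K-1}$ node containing $z$ splits into $4N$ nodes of depth $e_{K-1}$. Call their uniform laws $\nu_0,\dots,\nu_{4N-1}$, from left to right. Define

$$R^\pm=\frac1H\sum_{r=1}^N\frac{\nu_{i\pm r}}r,\qquad R_t=\pi_{s_t}\ \ (t<K),\qquad R_K=R^+.$$

Let $\mathbb P_\omega^\pm$ be the real runs for $R^\pm$, and let $\mathbb H_\omega$ be the hybrid run of $(R_1,\dots,R_K)$.

The supports of $R^+$ and $R^-$ lie on opposite sides of the pivot. By (2), no answer is accurate for both. For one of the signs, then, the error event has probability at least $1/2$ under $\mathbb H_\omega$ and at most $\beta$ under the real run. By data processing, for every $\omega$,

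$$\sum_\pm\mathrm{KL}(\mathbb H_\omega\|\mathbb P_\omega^\pm)\ge\tfrac12\log(1/\beta)-\log2\ge\tfrac16\log(1/\beta). \tag{6}$$

From now on, expectations are over $\omega$ and a transcript drawn from $\mathbb H_\omega$. The chain rule and Lemma 1(i) give

$$\mathbb E\sum_\pm\mathrm{KL}(\mathbb H_\omega\|\mathbb P_\omega^\pm)\le8\tau^2\sum_{k,t}\sum_\pm\mathbb E\|(R^\pm-R_t)\Psi_{k,t}\|^2. \tag{7}$$

Fix $k,t$. Let $\mathbb E_t$ condition on $\mathcal F_t$, the windows up to index $t-1$, and the first $s_{t-1}$ bits of $z$. Those windows and bits determine $R_1,\dots,R_{t-1}$, and the earlier messages depend on $\omega$ only through these laws. Under $\mathbb E_t$, therefore, $\Psi=\Psi_{k,t}$ is fixed, while the remaining bits, the remaining window choices and the pivot are still independent and uniform.

**Step 3: rounds $t<K$.** The sequence $\Phi_j=\pi_j\Psi$, for $j\ge s_{t-1}$, is a martingale ending at $\Phi_L=\Psi(z)$. Put $a_j=\mathbb E_t\|\Phi_j-\Phi_{j-1}\|^2$. Orthogonality of increments gives $\sum_{j>s_{t-1}}a_j\le\mathbb E_t\|\Psi(z)\|^2$.

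For fixed $r$, the index $i\pm r$ takes each value with probability at most $2/(4N)$. Jensen's inequality and averaging over $i$ give

$$\mathbb E_t\|(R^\pm-R_t)\Psi\|^2\le2\,\mathbb E_t\frac1{4N}\sum_{l=0}^{4N-1}\|\nu_l\Psi-\Phi_{s_t}\|^2=2\,\mathbb E_t\|\Phi_{e_{K-1}}-\Phi_{s_t}\|^2.$$

The equality holds because, given all windows and the first $s_{K-1}$ bits of $z$, the law $\pi_{e_{K-1}}$ is a uniformly chosen $\nu_l$ and $\Phi_{s_t}$ is fixed.

Now $e_{K-1}\le e_t$, and window $t$ is uniform among $h$ parts independently of $z$. Hence

$$\mathbb E_t\|(R^\pm-R_t)\Psi\|^2\le2\,\mathbb E_t\sum_{s_t<j\le e_t}a_j\le\frac2h\,\mathbb E_t\|\Psi(z)\|^2. \tag{8}$$

**Step 4: round $K$.** The plus term in (7) is zero. Under $\mathbb E_K$ the vectors $c_l=\nu_l\Psi$ are fixed. Extend them by zero to all integers $l$. Then

$$(R^+-R^-)\Psi=\frac1H\sum_{r=1}^N\frac{c_{i+r}-c_{i-r}}r.$$

As a function of $i\in\mathbb Z$, this is a convolution whose Fourier multiplier has modulus $\frac2H\big|\sum_{r\le N}\sin(r\varphi)/r\big|$.

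The sine sum is at most $1+\pi$ in absolute value. By symmetry it suffices to check $0<\varphi\le\pi$. The terms with $r\le1/\varphi$ contribute at most $1$. Any sum of consecutive values $\sin(r\varphi)$ is bounded by $1/\sin(\varphi/2)\le\pi/\varphi$, so Abel summation bounds the other terms by $\pi$.

Parseval's identity, followed by Jensen's inequality, now gives

$$\mathbb E_K\|(R^+-R^-)\Psi\|^2\le\frac1{2N}\cdot\frac{4(1+\pi)^2}{H^2}\sum_l\|c_l\|^2\le\frac{550}{b^2}\,\mathbb E_K\|\Psi(z)\|^2. \tag{9}$$

**Step 5: summation.** Given $\omega$, the point $z$ and the hybrid sequence are fixed. Lemma 1(ii) thus gives $\sum_{k,t}\mathbb E\|\Psi_{k,t}(z)\|^2\le161m\rho$. Combining (6)–(9),

$$\tfrac16\log(1/\beta)\le8\tau^2\cdot161\,m\rho\cdot\max\{4/h,\ 550/b^2\}.$$

Finally, $\min\{h,b^2\}\ge y^2/2\ge L^{2/(2K-1)}/8$ and $\tau=3\alpha$. □

### A.4 Proof of Lemma 3

For each depth $1,\dots,L$, use a separate group of $n=\lceil32L\log(4/\beta)/(\theta\alpha)^2\rceil$ clients in Lemma 2. Write $F(x)=P(X<x)$. For $0<x<B$, the interval $[0,x)$ has a canonical decomposition into nodes of distinct depths. Let $\hat F(x)$ be the sum of their estimates.

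Start at the root. At an internal node, let $x$ be the first point of its right child. If $|\hat F(x)-q|\le\alpha/2$, stop and output $x$. Otherwise go right if $\hat F(x)<q$, and left if not. On reaching a leaf, output it.

For the analysis, consider the exact search, which never stops early and goes right precisely when $F(x)<q$. Its path is deterministic, and its leaf $x^\star$ satisfies $F(x^\star)<q\le F(x^\star+1)$. Let $\xi_j$ be the estimation error of the depth-$j$ left child that it examines. The $\xi_j$ are independent. The error of $\hat F$ at the $j$th comparison is $\xi_j$ plus the sum of the $\xi_l$ over the earlier right turns.

By Lemma 2 and the exponential maximal inequality, all partial sums over right turns are at most $\alpha/4$ in absolute value, except with probability $2e^{-n\theta^2\alpha^2/(32L)}\le\beta/2$. Also $\max_j|\xi_j|\le\alpha/4$, except with probability $2L(\beta/4)^L\le\beta/2$.

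Outside these events, every comparison on the exact path has error at most $\alpha/2$. The algorithm follows that path until it stops, because a comparison at which it continues has the correct sign. If it stops early at $x$, then $|F(x)-q|\le\alpha$ and $x$ is accurate. Otherwise it outputs $x^\star$. □

### A.5 Proof of Lemma 4

All groups below answer simultaneously. Only the server's decoding is sequential.

**A rough bracket.** Put $\zeta=\eta L$. If $q-2\zeta>0$, obtain $a$ from Lemma 3 at level $q-2\zeta$, accuracy $\zeta$ and failure probability $\beta/3$. Otherwise set $a=0$. Obtain $a'$ likewise at level $q+2\zeta$, setting $a'=2^L-1$ if that level is at least $1$. This takes $O(\log(1/\beta)/(\rho\eta^2))$ clients.

When neither call fails,
$$P(X<a)<q<P(X\le a'),\qquad P(X\le a)\ge q-3\zeta,\qquad P(X<a')\le q+3\zeta.$$
In particular, $a\le a'$ and $P(a<X<a')\le6\eta L$.

**A pruned tree.** Let $b=\lceil L/h\rceil$ and $h'=\lceil L/b\rceil\le\min\{h,L\}$. *Layer* $j$ consists of the nodes of depth $\min\{jb,L\}$. For each layer $1\le j<h'$, use a group of
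$$n=\big\lceil32\log(84L^22^b/\beta)/(\theta\eta)^2\big\rceil$$
clients in Lemma 2. Since $h'b\le2L$, the total is as claimed.

Open the root. At each layer, visit the descendants of the nodes opened at the preceding layer. Open a visited node $v$ if its layer is less than $h'$, it meets $[a,a']$, and $\hat P(v)\ge3\eta/4$.

Suppose the bracket is valid and all estimates inspected so far have error at most $\eta/4$. Every opened node then has mass at least $\eta/2$. It also contains $a$, contains $a'$, or lies strictly between them. So at most $2+12L\le14L$ nodes are opened in a layer, and at most $14L2^b$ are visited in the next.

The nodes visited in layer $j$ are determined without using group $j$. By Lemma 2 and a union bound over the first layer with a larger error, such an error occurs with probability at most
$$14L^22^b\cdot2e^{-n\theta^2\eta^2/32}\le\beta/3.$$

**The partition.** Assume that none of the three failures occurs. The visited but unopened nodes partition the domain into at most $\min\{2^L,14L^22^b\}\le2^{L'}$ intervals. Each is a singleton, has mass at most $\eta$, or misses $[a,a']$. Split intervals arbitrarily until there are exactly $2^{L'}$, which preserves this property. Represent an interval $I$ by the point of $[a,a']$ nearest to $\min I$. If a failure makes this construction impossible, return anything.

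Let $I$ have an $\alpha'$-accurate index, so that $P(X<\min I)\le q+\alpha'$ and $P(X\le\max I)\ge q-\alpha'$.

- If $I$ meets $[a,a']$, its representative lies in $I$. It is $\alpha'$-accurate when $I$ is a singleton, and $(\alpha'+\eta)$-accurate when $P(I)\le\eta$.
- If $I$ lies left of $a$, its representative is $a$. Then $P(X\le a)\ge q-\alpha'$ and $P(X<a)<q$.
- If $I$ lies right of $a'$, its representative is $a'$. Then $P(X<a')\le q+\alpha'$ and $P(X\le a')>q$. □

### A.6 Proof of Theorem 2

Privacy is Lemma 2, since each client sends one bit. Given the past, each round's fresh clients are i.i.d. from the current induced law. All rounds therefore succeed with probability at least $1-\beta$. The final round contributes error $\eta$, and each of the $K-1$ maps back adds $\eta$, for a total of $\alpha$.

For $K=1$, Lemma 3 gives (3). For $K\ge2$ we have $2\le h\le\lceil L^{2/3}\rceil$, so $h\log L=O(L)$. Each compression round then uses $O\big(K^2(L+h\log(K/\beta))/(\rho\alpha^2)\big)$ clients. The bit lengths satisfy $L_0=L$ and $L_t\le L_{t-1}/h+2\log_2L+6$. Hence

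$$L_{K-1}\le L^{1/(2K-1)}+4\log_2L+12.$$

The final round uses $O\big(K^2L_{K-1}^2\log(K/\beta)/(\rho\alpha^2)\big)$ clients. Summing proves (3). For fixed $K$, $\log^2L=O_K(L^{2/(2K-1)})$ and $\log(K/\beta)=O_K(\log(1/\beta))$, which gives (4). □

### A.7 Proof of Corollary 2

At level $q=1-u$, a point $x$ is $\alpha$-accurate exactly when $P(X\ge x)\ge u-\alpha$ and $P(X>x)\le u+\alpha$.

*Upper bound.* Let $B$ be the least power of two with $B\ge M$. Each client draws its own $U$ and sets $X=\lfloor\log_2(G/(US_{\min}))\rfloor$, clamped to $[B]$. By Proposition 1, $P(X\ge j)=r(2^jS_{\min})$ for $1\le j<B$.

Run Algorithm 1 to obtain $x$, and output $S=2^xS_{\min}$. If $x$ is accurate, then $r(S/2)\ge r(S)\ge u-\alpha$ and $r(2S)\le u+\alpha$. When $x=0$, the first condition follows instead from $S^\star\ge S_{\min}$. When $x=B-1$, the second follows from $S^\star\le2^MS_{\min}\le2S$.

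*Lower bound.* Put $\Gamma=4/\alpha$, and let $B$ be the largest power of two with $\Gamma^B\le2^M$. The hypothesis on $M$ gives $B\ge\sqrt M\ge4$. Given a quantile instance on $[B]$, set $G=S_{\min}\Gamma^X$. Then $r(S_{\min})=1>u$ and $r(2^MS_{\min})\le1/\Gamma<u$, so $S^\star$ lies in the box.

If $S$ is $\alpha$-calibrated, then
$$\Pr(G\ge2S)\le r(2S)\le u+\alpha,\qquad\Pr(G\ge\alpha S/2)\ge r(S/2)-\alpha\ge u-2\alpha>0.$$
Let $x\in[B]$ be least with $S_{\min}\Gamma^x\ge\alpha S/2$. Then $P(X\ge x)\ge u-2\alpha$. Also $S_{\min}\Gamma^{x+1}\ge2S$, so $P(X>x)\le u+\alpha$. Thus $x$ is $2\alpha$-accurate, and Theorem 1 applies with $L\ge\frac12\log_2M$. □

## B SCOPE RELATIVE TO EARLIER TECHNIQUES

**Upper bound.** Growing a tree of heavy prefixes from hashed reports is due to Bassily et al. (2017), and Wang et al. (2021) extend prefixes by several bits at a time. The estimates in Lemma 3 are those of a hierarchical histogram. Recursive domain reduction for thresholds appears in the central model in Bun et al. (2015). The additions here are the use of the pruned tree as a smaller ordered domain, the bracket that makes its size independent of $\alpha$, and the single-path analysis of the final search.

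**Lower bound.** The term $\log B$ is due to Aamand et al. (2025) for pure-LDP clients who speak once. Step 1 of Appendix A.3 only extends it to the accounting (1). The nested windows follow the idea of round elimination for the greater-than problem (Miltersen et al., 1998). The kernel $1/r$ is the classical witness that triangular truncation costs a logarithm (Kwapień & Pełczyński, 1970), and the same logarithm underlies the one-round threshold bounds of Edmonds et al. (2020). Protocols that reuse clients were studied by Joseph et al. (2019), and round trade-offs for hypothesis selection by Gopi et al. (2020). We know of no earlier source for the trade-off (4).
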